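# Strong Mixing Decides When Discounted Dissimilarity-Based MDPs Stabilize State Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dissimilarity-based Markov Decision Process (DMDP) steers the state distribution of a stochastic system by minimizing its accumulated dissimilarity to a target. The stability theorem of Shen et al. (2026) for this problem excludes discounting and assumes a bound on the unknown optimal value. We remove both restrictions for Kullback–Leibler (KL), $\chi^2$, and related costs, and we identify the exact condition that replaces them. Let $P$ be the kernel of an action that leaves the target invariant. Optimal policies are then stable for every discount factor in $(0,1)$. They converge to the target in total variation, whatever the other actions are, if and only if $P$ is strongly mixing. With finitely many actions, the same condition characterizes asymptotic stability in the divergence itself. We also treat general dissimilarities, determine the exact worst-case rate for homogeneous ones, and extend the guarantees to learned policies. An example shows that the main theorem covers systems with no class-$\mathcal K$ Lyapunov certificate, and that it fails without discounting.

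## 1 Introduction

Does a policy that minimizes the accumulated dissimilarity to a target distribution approach that target? Shen et al. (2026, Theorem 1) answer this question for the discount factor $\gamma=1$. They assume that the target is an equilibrium, that the stage cost is bounded below by a class-$\mathcal K$ function of the dissimilarity, and that the optimal value is bounded above by another such function. However, the optimal value is an unknown functional on a space of measures. Moreover, reinforcement learning is usually discounted, as in their own experiments, and a discounted controller may postpone convergence forever.

Two lines of research address discounting. In nonlinear control, stability follows when $\gamma$ exceeds a threshold determined by a bound on the optimal value (Postoyan et al., 2017; Gaitsgory et al., 2018; Moldenhauer et al., 2026). Some restriction is needed even for linear-quadratic problems (de Brusse et al., 2025). On spaces of measures, Kordabad and Gros (2022) extend the dissipativity theory of Gros and Zanon (2021) to $\gamma<1$, using an inequality that contains the optimal value. Table 1 compares these results, and Appendix B gives details.

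**Table 1.** Conditions for optimal-policy stability.

| Approach | Discount factor | Main hypothesis |
|---|---|---|
| DMDPs (Shen et al., 2026) | $\gamma=1$ | bound on the optimal value |
| Discounted nonlinear control | above a threshold | bound on the optimal value |
| Functional dissipativity (Kordabad and Gros, 2022) | a given $\gamma<1$ | dissipation inequalities and a value bound |
| This paper | every $\gamma\in(0,1)$ | strong mixing of one kernel, with a converse |

Our starting point is that an action which fixes the target cannot increase a divergence to it. This alone yields stability. Convergence is more delicate, because the space of distributions is not compact and an optimal policy can collect an endless sequence of small gains away from the target. Our contributions are the following.

- **An exact condition for optimal-policy stability.** Theorem 1 proves that strong mixing suffices for every $\gamma<1$. It needs no mixing rate, no hypothesis on the optimal value, and no regularity of the other actions. Conversely, for every kernel that is not strongly mixing, we construct one additional action that prevents convergence for every $\gamma<1$.
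- **General dissimilarities and exact rates.** Theorem 2 gives a condition for convergence in the dissimilarity with arbitrary action sets, and proves it necessary for KL and homogeneous dissimilarities. Theorem 3 determines the worst-case rate in the homogeneous case.
- **A certificate for learned policies.** Theorem 4 replaces optimality by a comparison with one constant action.
- **A separating example.** In Appendix C, all discounted optimal policies are asymptotically stable, although no class-$\mathcal K$ Lyapunov certificate exists and all undiscounted optimal policies are unstable.

## 2 Dissimilarity-Based MDPs

Section 2.1 fixes the setting, Section 2.2 states the main theorem, and Section 2.3 presents the two lemmas behind its sufficiency part.

### 2.1 Distribution Dynamics and Holding Actions

Let $\mathcal S\subseteq\mathbb R^d$ be a Borel set and $\mathcal A$ a set of actions. Each action has a Markov kernel, which we identify with the operator $\mathcal T_a\rho=\int\tau(\cdot\mid s,a)\,\rho(ds)$ on probability measures. A *trajectory* is a sequence $(\rho_k,a_k)_{k\ge0}$ with $\rho_{k+1}=\mathcal T_{a_k}\rho_k$.

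Fix a target $\rho_\star$ and a dissimilarity $D(\rho):=\mathbb D(\rho\|\rho_\star)\in[0,\infty]$ that vanishes exactly at $\rho_\star$. Let $\mathcal P:=\{\rho:D(\rho)<\infty\}$, and write $\|\cdot\|_1$ for the total variation norm. The control problem is

$$
V_\star[\rho_0]:=\inf_{a_0,a_1,\ldots}\ \sum_{k\ge0}\gamma^k\mathcal L[\rho_k,a_k].\tag{OCP}
$$

A trajectory is *optimal* if its cost is finite and equals $V_\star[\rho_0]$. A policy $a_k=\psi(\rho_k)$ is optimal if it generates an optimal trajectory whenever $V_\star[\rho_0]<\infty$.

**Definition 1 (Stability; Shen et al., 2026).** A policy is *$\mathbb D$-stable* if each $\varepsilon>0$ admits a $\delta>0$ such that $D(\rho_0)\le\delta$ implies $\sup_kD(\rho_k)\le\varepsilon$. It is *$\mathbb D$-asymptotically stable* if also $D(\rho_k)\to0$ for all $\rho_0\in\mathcal P$.

**Assumption 1 (Holding action).** There is an action $a_\star$ whose kernel $P:=\mathcal T_{a_\star}$ satisfies $P\rho_\star=\rho_\star$. For some $\kappa\in\mathcal K_\infty$, with $\kappa(\infty):=\infty$,

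$$
\mathcal L[\rho,a]\ \ge\ \mathcal L[\rho,a_\star]=\kappa(D(\rho))=:\ell(\rho)\qquad\text{for all }\rho,a.
$$

We call any DMDP satisfying Assumption 1 an *extension of $P$*. The equilibrium hypothesis of Shen et al. already provides $a_\star$. The cost condition covers their representative cost $\mathcal L=D$, and it allows any nonnegative control penalty that vanishes at $a_\star$. Appendix A.1 shows that minimizing over policies gives the same value as (OCP), and that optimal policies exist when $\mathcal A$ is finite.

**Assumption 2 (Divergence).** There is a continuous, strictly convex $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$ and $\lim_{x\to\infty}f(x)/x=\infty$ such that

$$
D(\rho)=\int f\Big(\frac{d\rho}{d\rho_\star}\Big)\,d\rho_\star\quad\text{if }\rho\ll\rho_\star,\qquad D(\rho)=\infty\quad\text{otherwise}.
$$

The choices $f(x)=x\log x-x+1$ and $f(x)=(x-1)^2$ give KL and $\chi^2$.

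**Definition 2 (Strong mixing; Rosenblatt, 1956).** Let $(X_k)$ be the Markov chain with kernel $P$ and $X_0\sim\rho_\star$. The kernel is *strongly mixing* if

$$
\alpha(m):=\sup_{\mathcal B,\mathcal B'}\big|\mathbb P(X_0\in\mathcal B,\,X_m\in\mathcal B')-\rho_\star(\mathcal B)\rho_\star(\mathcal B')\big|\longrightarrow0 .
$$

If $P$ is $\phi$-irreducible and aperiodic, then $\|P^m\delta_s-\rho_\star\|_1\to0$ for $\rho_\star$-almost every $s$ (Roberts and Rosenthal, 2004, Theorem 4). Integrating over $s$ gives strong mixing. In particular, strong mixing holds whenever $a_\star$ has an everywhere positive transition density.

### 2.2 Optimal-Policy Stability

**Theorem 1.** *Let Assumption 2 hold, and let $P$ be a Markov kernel with $P\rho_\star=\rho_\star$.*

**(a) Stability.** *For every extension of $P$ and every $\gamma\in(0,1)$, each optimal trajectory satisfies*

$$
\kappa(D(\rho_k))\le\frac{\kappa(D(\rho_0))}{1-\gamma}\qquad\text{for all }k\ge0 .
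$$

**(b) Sufficiency.** *If $P$ is strongly mixing, each such trajectory satisfies $\|\rho_k-\rho_\star\|_1\to0$. Suppose also that $\mathcal A$ is finite or, more generally, that all but finitely many actions fix $\rho_\star$. Then $D(\rho_k)\to0$, so every optimal policy is $\mathbb D$-asymptotically stable.*

**(c) Necessity.** *If $P$ is not strongly mixing, there is a kernel $Q$ with $Q\rho_\star=\rho_\star$, independent of $f$ and $\gamma$, such that the DMDP with the two kernels $P,Q$ and cost $\mathcal L=D$ has the following property. For every $\gamma\in(0,1)$ and $\varepsilon>0$, there is a $\rho_0$ with $|d\rho_0/d\rho_\star-1|\le\varepsilon$ from which every optimal trajectory satisfies $\inf_k\|\rho_k-\rho_\star\|_1>0$.*

The proof is in Appendices A.4 and A.5. Thus, the following statements are equivalent:

1. $P$ is strongly mixing.
2. For all $\gamma\in(0,1)$, optimal trajectories of all extensions converge to $\rho_\star$ in total variation.
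3. For all $\gamma\in(0,1)$, optimal policies of all finite-action extensions are $\mathbb D$-asymptotically stable.
4. For some $\gamma\in(0,1)$, every two-action extension with $\mathcal L=D$ has a $\mathbb D$-asymptotically stable optimal policy.

For example, consider any nonlinear system with nondegenerate additive Gaussian noise, finitely many actions, and KL cost. The existence of an action that fixes the target is then the only hypothesis needed.

It is not enough that the holding action stabilizes the target by itself. Take the doubling map $s\mapsto2s\bmod1$ with the uniform target on $[0,1)$. Repeating this action drives every density to the target in $L^1$. But $X_m$ is a function of $X_0$, so $\alpha(m)=1/4$. By part (c), one further action destroys the convergence of the optimal policy.

### 2.3 Information Loss along Trajectories

Define the cost of holding forever and the $m$-step loss of dissimilarity by

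$$
H[\rho]:=\sum_{j\ge0}\gamma^j\ell(P^j\rho),\qquad \Delta_m(\rho):=D(\rho)-D(P^m\rho).
$$

For a trajectory of finite cost, define its tail cost and its excess over holding by

$$
W_k:=\sum_{j\ge0}\gamma^j\mathcal L[\rho_{k+j},a_{k+j}],\qquad e_k:=\big(W_k-H[\rho_k]\big)_+ .
$$

Tails of optimal trajectories are optimal, so these trajectories have $e_k=0$. We call $P$ *nonexpansive* if $D(P\rho)\le D(\rho)$ for all $\rho$. Under Assumption 2, this is the data-processing inequality and holds automatically.

**Lemma 1.** *Let Assumption 1 hold, let $P$ be nonexpansive, and let $\gamma\in(0,1)$. Every trajectory of finite cost with $\bar e:=\sum_ke_k<\infty$ satisfies*

$$
\sup_k\ell(\rho_k)\le\frac{\ell(\rho_0)}{1-\gamma}+\frac{\bar e}{\gamma},\tag{1}
$$

*and $\Delta_m(\rho_k)\to0$ as $k\to\infty$ for every $m\ge1$.*

**Lemma 2.** *Let Assumption 2 hold, and let $P$ be strongly mixing. If $\sup_nD(\mu_n)<\infty$ and $\Delta_m(\mu_n)\to0$ for every $m$, then $\|\mu_n-\rho_\star\|_1\to0$.*

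**Intuition behind the lemmas.** A policy that does at least as well as holding eventually visits only distributions from which holding gains almost nothing. The density of such a distribution, evaluated at $X_0$, can almost be recovered from $X_m$. Strong mixing makes $X_0$ and $X_m$ almost independent, so the density must be almost constant.

## 3 General Dissimilarities and Convergence Rates

This section drops Assumption 2. We call $D$ *homogeneous* if, for some $r>0$,

$$
D\big(\rho_\star+x(\rho-\rho_\star)\big)=x^rD(\rho)\qquad\text{for all }\rho\text{ and }x\in(0,1].
$$

Examples are total variation, $\chi^2$, and the $1$-Wasserstein distance to a target with finite first moment.

### 3.1 Arbitrary Action Sets

With unrestricted action sets, convergence in $D$ itself is governed by the condition

$$
U_m(R):=\sup\{D(P^m\rho):D(\rho)\le R\}\xrightarrow[m\to\infty]{}0\qquad\text{for every }R<\infty.\tag{2}
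$$

For total variation, (2) is uniform ergodicity.

**Theorem 2.** *Let $P$ fix $\rho_\star$ and be nonexpansive, and let $\gamma\in(0,1)$.*

**(a)** *If (2) holds, every optimal policy of every extension of $P$ is $\mathbb D$-asymptotically stable.*

**(b)** *If (2) fails and $D$ is KL or homogeneous, some extension with countably many actions has optimal policies, none of which is $\mathbb D$-asymptotically stable.*

The proof is in Appendix A.6. Unlike Theorem 1(c), the construction for part (b) uses a control penalty.

### 3.2 Exact Worst-Case Rates

Let $\kappa$ be the identity and $\gamma\in(0,1]$. Let $B_\gamma\in[1,\infty]$ be the least constant with $H\le B_\gamma D$ on $\mathcal P$, and set

$$
\lambda_\gamma:=\frac{1-1/B_\gamma}{\gamma}.
$$

These constants involve only the holding action.

**Theorem 3.** *Let $P$ fix $\rho_\star$, and consider its extensions with $\kappa$ the identity.*

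**(a)** *If $B_\gamma<\infty$, optimal trajectories satisfy $D(\rho_k)\le B_\gamma\lambda_\gamma^kD(\rho_0)$. If $P$ is nonexpansive and $D(P^m\rho)\le\eta D(\rho)$ on $\mathcal P$ for some $m\ge1$ and $\eta\in[0,1)$, then, for every $\gamma\in(0,1]$, $B_\gamma$ is finite and*

$$
\lambda_\gamma\le1-\frac{(1-\eta)\gamma^{m-1}}{1+\gamma+\dots+\gamma^{m-1}}<1 .\tag{3}
$$

**(b)** *Let $D$ be homogeneous. For every $\lambda\in(0,1]$ with $\lambda<\lambda_\gamma$, there are a two-action extension with $\mathcal L=D$ and a $\rho_0\in\mathcal P\setminus\{\rho_\star\}$ from which every optimal trajectory satisfies $D(\rho_k)=\lambda^kD(\rho_0)$.*

The proof is in Appendix A.7. The first estimate in (a) is the standard value-function calculation (see, e.g., Moldenhauer et al., 2026). Part (b) shows that its rate cannot be improved for any $P$.

Optimal control can be exponentially slower than holding. Let $P$ shift a register of $m$ bits and insert a fair bit, with uniform target and $\chi^2$ cost. Holding reaches the target in $m$ steps. A bias in the newest bit survives $m-1$ steps, so (3) is an equality with $\eta=0$. For fixed $\gamma<1$, the worst-case time for the optimal policy to halve $D$ therefore grows like $\gamma^{-m}$.

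## 4 Stability Certification for Learned Policies

The sufficiency proofs use optimality only through $e_k=0$. They therefore apply to actions chosen from a learned model, from estimated distributions, or by a policy that changes over time.

**Theorem 4.** *Let Assumption 1 hold with $\gamma\in(0,1)$, and consider any trajectory of finite cost.*

**(a)** *Suppose that $P$ is nonexpansive and $\sum_ke_k<\infty$. Then (1) holds. Under Assumption 2 and strong mixing, $\|\rho_k-\rho_\star\|_1\to0$, and $D(\rho_k)\to0$ if $\mathcal A$ is also finite. Under (2), $D(\rho_k)\to0$ for any $\mathcal A$.*

**(b)** *If $\kappa$ is the identity and $(1-\gamma)B_\gamma<1$, then*

$$
\limsup_kD(\rho_k)\le\frac{\limsup_ke_k}{1-(1-\gamma)B_\gamma}.
$$

The proof is in Appendix A.7. Every iterate of exact policy iteration started from the constant action $a_\star$ has $e_k=0$, because policy improvement does not increase the cost. The certificate needs neither an invariant operating region nor a parametric family closed under the dynamics. It does refer to true costs, whose estimation from data we do not address.

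## 5 Conclusion

For divergence costs, strong mixing of the holding kernel is exactly the property that guarantees convergence of discounted optimal trajectories, regardless of the other actions. This replaces the value bound of Shen et al. by a condition on one kernel and covers every $\gamma\in(0,1)$. The gain relies on the cost structure in Assumption 1, whereas their undiscounted theorem permits more general costs. We leave open the corresponding characterization for costs that the holding action does not minimize.

## Appendix A. Proofs of All Main Results

### A.1 Preliminaries

**Policies.** Splitting off the first action gives the Bellman equation

$$
V_\star[\rho]=\inf_a\{\mathcal L[\rho,a]+\gamma V_\star[\mathcal T_a\rho]\}.
$$

Let $\varepsilon\in(0,1)$. Choose $a_\star$ at $\rho_\star$. At every other $\rho$ of finite value, choose an action within $\varepsilon\ell(\rho)$ of the infimum. Then $(1-\varepsilon)\mathcal L[\rho,a]+\gamma V_\star[\mathcal T_a\rho]\le V_\star[\rho]$, so this policy costs at most $V_\star/(1-\varepsilon)$. If the infimum is always attained, the same argument with $\varepsilon=0$ gives an optimal policy.

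**Densities.** Integrals and norms of functions are taken with respect to $\rho_\star$, and we identify a density with its measure. Let a kernel $K$ fix $\rho_\star$, let $X\sim\rho_\star$, and let $X'$ be its successor under $K$. Then $K$ acts on densities, and on all of $L^1$, by

$$
(Kg)(X')=\mathbb E[g(X)\mid X'].
$$

It preserves constants, means, and constant upper and lower bounds, and it contracts $L^1$ and $L^2$. Jensen's inequality gives

$$
\int\Phi(Kg)\le\int\Phi(g)\qquad\text{for every convex }\Phi\ge0.\tag{4}
$$

### A.2 Proof of Lemma 1

Since $\ell(P^j\rho)$ is nonincreasing in $j$,

$$
(1-\gamma)H[\rho]\le(1-\gamma^m)\ell(\rho)+\gamma^m\ell(P^m\rho).
$$

We also have $\ell(\rho_k)+\gamma W_{k+1}\le W_k\le H[\rho_k]+e_k$. Hence

$$
\begin{aligned}
\gamma(W_{k+1}-W_k)&\le(1-\gamma)W_k-\ell(\rho_k)\\
&\le-\gamma^m\big[\ell(\rho_k)-\ell(P^m\rho_k)\big]+(1-\gamma)e_k .
\end{aligned}\tag{5}
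$$

The bracket is nonnegative, so summing gives $\ell(\rho_k)\le W_k\le W_0+(1-\gamma)\bar e/\gamma$. Together with $W_0\le\ell(\rho_0)/(1-\gamma)+\bar e$, this proves (1).

Since $W_k\ge0$, (5) also shows that the brackets are summable in $k$, so they tend to zero. The function $\kappa^{-1}$ is uniformly continuous on bounded intervals. With (1), this yields $\Delta_m(\rho_k)\to0$. $\square$

### A.3 Proof of Lemma 2

Let $g_n$ be the density of $\mu_n$. Superlinearity of $f$ gives

$$
\omega(M):=\sup_n\int(g_n-M)_+\le\sup_nD(\mu_n)\,\sup_{x\ge M}\frac{x}{f(x)}\xrightarrow[M\to\infty]{}0 .
$$

Fix $m$, and put $G_n=g_n(X_0)$ and $\widehat G_n=\mathbb E[G_n\mid X_m]=(P^mg_n)(X_m)$. Both sequences are uniformly integrable, by this bound and (4).

Let $\Psi(x,y)=f(x)+f(y)-2f((x+y)/2)\ge0$. The midpoint of $G_n$ and $\widehat G_n$ has conditional mean $\widehat G_n$ given $X_m$. Jensen's inequality therefore gives

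$$
\mathbb E\,\Psi(G_n,\widehat G_n)\le\mathbb Ef(G_n)-\mathbb Ef(\widehat G_n)=\Delta_m(\mu_n).
$$

For $M>\varepsilon>0$, strict convexity gives $\Psi$ a positive minimum $c$ on the compact set $\{(x,y)\in[0,M]^2:|x-y|\ge\varepsilon\}$. By Markov's inequality,

$$
\mathbb P(|G_n-\widehat G_n|\ge\varepsilon)\le2/M+\Delta_m(\mu_n)/c.
$$

Thus $G_n-\widehat G_n\to0$ in probability, and uniform integrability gives $\mathbb E|G_n-\widehat G_n|\to0$.

Next, let $0\le u\le1$ and $\mathcal B=\{P^mu>\int u\}$. Writing $u=\int_0^1\mathbf 1\{u>t\}\,dt$ gives

$$
\Big\|P^mu-\int u\Big\|_1=2\operatorname{Cov}\big(u(X_0),\mathbf 1_{\mathcal B}(X_m)\big)\le2\alpha(m).
$$

Applying this to $\min(g_n,M)/M$ yields $\|P^mg_n-1\|_1\le2M\alpha(m)+2\omega(M)$. Since $\|g_n-1\|_1\le\mathbb E|G_n-\widehat G_n|+\|P^mg_n-1\|_1$, we obtain

$$
\limsup_n\|g_n-1\|_1\le2M\alpha(m)+2\omega(M).
$$

Let $m\to\infty$ and then $M\to\infty$. $\square$

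### A.4 Proof of Theorem 1(a) and (b)

By (4), $P$ is nonexpansive. Lemma 1 with $\bar e=0$ proves (a), which implies $\mathbb D$-stability. Under strong mixing, Lemmas 1 and 2 give $\|\rho_k-\rho_\star\|_1\to0$.

Every kernel contracts total variation, so

$$
\|\mathcal T_{a_k}\rho_\star-\rho_\star\|_1\le\|\rho_k-\rho_\star\|_1+\|\rho_{k+1}-\rho_\star\|_1\longrightarrow0 .
$$

If only finitely many actions move $\rho_\star$, none of them is used from some time $k_0$ on. Let $g_k$ be the density of $\rho_k$. Applying (4) with the convex function $(f-M)_+$ gives, for $k\ge k_0$,

$$
D(\rho_k)\le\int\min\{f(g_k),M\}+\int\big(f(g_{k_0})-M\big)_+ .
$$

The first term vanishes as $k\to\infty$, because $g_k\to1$ in probability. The second vanishes as $M\to\infty$, because $D(\rho_{k_0})<\infty$. Hence $D(\rho_k)\to0$. $\square$

### A.5 Proof of Theorem 1(c)

Let $\mathcal U=\{u:|u|\le1,\ \int u=0\}$. Suppose first that $\|P^mu\|_1\not\to0$ for some $u\in\mathcal U$. These norms are nonincreasing, so $Q=P$ and the initial densities $1+tu$, with small $t>0$, prove the claim. We may therefore assume

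$$
\|P^mu\|_1\longrightarrow0\qquad\text{for every }u\in\mathcal U.\tag{6}
$$

We will construct independent perturbations of $\rho_\star$ that survive under $P$ for longer and longer times. The kernel $Q$ will move each perturbation to the next one and shrink it slightly.

**Step 1: Nearly deterministic events.** The sequence $\sigma(m):=\sup_{u\in\mathcal U}\|P^mu\|_2$ is nonincreasing. Taking $u=\mathbf 1_{\mathcal B}-\rho_\star(\mathcal B)$ shows that $\alpha(m)\le\sigma(m)$. Hence $\sigma(m)\downarrow\sigma>0$.

Choose $v_n\in\mathcal U$ with $\|P^{2n}v_n\|_2\ge\sigma-1/n$, and set $u_n=P^nv_n$. For $0\le j\le n$, we have $\sigma-1/n\le\|P^ju_n\|_2\le\sigma(n)$. Therefore, for each fixed $j$,

$$
\mathbb E\big|u_n(X_0)-(P^ju_n)(X_j)\big|^2=\|u_n\|_2^2-\|P^ju_n\|_2^2\longrightarrow0 .
$$

Pass to a subsequence along which the law of $u_n$ converges weakly. The limit has variance $\sigma^2>0$. We can thus choose a point $b$ that is not an atom of the limit and for which $(b,\infty)$ has limit mass $p\in(0,1)$.

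Put $Y_n^j=\mathbf 1\{P^ju_n>b\}$. Since $b$ is not an atom, $\mathbb P\big(Y_n^0(X_0)\ne Y_n^j(X_j)\big)\to0$. Using this for $j$ and $j+m$, and then stationarity, gives

$$
\mathbb P\big(Y_n^j(X_0)\ne Y_n^{j+m}(X_m)\big)\longrightarrow0\qquad\text{for all fixed }j,m.\tag{7}
$$

In particular,

$$
\int Y_n^j\to p,\qquad \|PY_n^j-Y_n^{j+1}\|_1\to0 .\tag{8}
$$

Along a further subsequence, the law of $(Y_n^j)_{j\ge0}$ converges to a law $\Lambda$ on the compact space of binary sequences. Let $\Lambda_J$ be its marginal on the coordinates $0,\dots,J$. Every coordinate has mean $p$.

**Step 2: Exact independence.** Let $\rho_\star(\mathcal B)>0$ and $u=\mathbf 1_{\mathcal B}-\rho_\star(\mathcal B)$. For any $w:\{0,1\}^{J+1}\to[0,1]$ and any $m$, (7) gives

$$
\begin{aligned}
\limsup_n\Big|\int u\,w(Y_n^0,\dots,Y_n^J)\Big|
&=\limsup_n\Big|\mathbb E\big[u(X_0)\,w(Y_n^m,\dots,Y_n^{m+J})(X_m)\big]\Big|\\
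&\le\|P^mu\|_1 .
\end{aligned}
$$

By (6), the left side is zero. Thus the law of $(Y_n^0,\dots,Y_n^J)$ under $\rho_\star(\cdot\mid\mathcal B)$ also converges to $\Lambda_J$. Since $0<p<1$, no such $\mathcal B$ is an atom, so $\rho_\star$ is atomless.

Let $J_i=(i+1)^2$. We now construct independent random vectors $Z_i=(Z_i^0,\dots,Z_i^{J_i})$, $i\ge0$, on $(\mathcal S,\rho_\star)$ with laws $\Lambda_{J_i}$. Their centered entries $z_i^j:=Z_i^j-p$ will satisfy

$$
\|Pz_i^j-z_i^{j+1}\|_1\le8^{-i}\qquad(0\le j<J_i).\tag{9}
$$

Suppose that $Z_0,\dots,Z_{i-1}$ have been chosen. They generate a finite partition of $\mathcal S$. Take $n$ so large that:

- the norms in (8) are at most $8^{-i}/3$ for all $j<J_i$;
- on each cell of positive mass, the conditional law of $Y=(Y_n^0,\dots,Y_n^{J_i})$ is within $8^{-i}/3$ of $\Lambda_{J_i}$ in total variation norm.

Within each cell, reassign the surplus mass of overrepresented values of $Y$ to underrepresented values. This is possible because $\rho_\star$ is atomless. The resulting vector $Z_i$ has conditional law exactly $\Lambda_{J_i}$ on every such cell, so it is independent of its predecessors. Moreover, $\rho_\star(Z_i\ne Y)\le8^{-i}/3$, and the triangle inequality gives (9).

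**Step 3: The second action.** Let $q_i=(1+4^{-i-1})/(1+4^{-i})\in(0,1)$. Given the current state $s$, draw vectors $\zeta_0,\zeta_1,\ldots$ independently as follows.

- Draw $\zeta_0$ from $\Lambda_{J_0}$.
- For each $i\ge0$, toss a coin with success probability $q_i$. On success, draw $\zeta_{i+1}$ from $\Lambda_{J_{i+1}}$ conditioned on its first $J_i+1$ entries being $Z_i(s)$. On failure, draw it from $\Lambda_{J_{i+1}}$.

On the null set of states where a conditioning event has probability zero, omit the conditioning. Finally, draw the next state from a regular conditional distribution of $\rho_\star$ given $(Z_i)_i=(\zeta_i)_i$. This defines $Q$.

Let $X\sim\rho_\star$, with successor $X'$. The vector $\zeta_0$ and the pairs $(Z_i(X),\zeta_{i+1})$, $i\ge0$, are independent. Each $\zeta_{i+1}$ has law $\Lambda_{J_{i+1}}$ under either outcome of its coin. Hence $\zeta=(\zeta_i)_i$ has the law of $(Z_i)_i$. It follows that $X'\sim\rho_\star$ and that $Z_i(X')=\zeta_i$ almost surely.

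Given $\zeta$, the states $X$ and $X'$ are independent. For $j\le J_i$, we therefore have

$$
\mathbb E[z_i^j(X)\mid X']=\mathbb E[z_i^j(X)\mid\zeta]=\mathbb E[z_i^j(X)\mid\zeta_{i+1}]=q_i(\zeta_{i+1}^j-p).
$$

The last equality holds because the coin is independent of $\zeta_{i+1}$, success copies the entry, and failure makes $\zeta_{i+1}$ independent of $X$. Thus

$$
Q\rho_\star=\rho_\star,\qquad Qz_i^j=q_iz_{i+1}^j\quad(0\le j\le J_i).\tag{10}
$$

**Step 4: The optimal trajectory.** Fix $\gamma\in(0,1)$ and $0<t\le\min\{1/4,\varepsilon/2\}$. Put $t_i=t(1+4^{-i})$ and $g_i^j=1+t_iz_i^j$. By (9) and (10),

$$
Qg_i^j=g_{i+1}^j\quad(j\le J_i),\qquad\|Pg_i^j-g_i^{j+1}\|_1\le8^{-i}\quad(j<J_i).\tag{11}
$$

These densities and all their successors take values in $[1/2,3/2]$, where $f$ has a finite Lipschitz constant $C_f$. Moreover,

$$
D(g_i^j)=\varphi(t_i),\qquad\varphi(x):=p\,f\big(1+x(1-p)\big)+(1-p)\,f(1-xp).
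$$

The function $\varphi$ is convex, vanishes at $0$, and is positive on $(0,1]$. Consequently, the numbers $d_i:=\varphi(t_i)-\varphi(t)$ satisfy

$$
d_i\ge4^{-i}\varphi(t)>0,\qquad d_{i+1}\le d_i/4 .
$$

We compare the two actions at $g_i^0$. Applying $Q$ forever shows that

$$
V_\star[Qg_i^0]\le\frac{\varphi(t)}{1-\gamma}+\sum_{l>i}d_l\le\frac{\varphi(t)}{1-\gamma}+\frac{d_i}3 .\tag{12}
$$

Now apply to $g_i^0$ any word of at most $J_i$ actions, with $j$ letters $P$ and $l$ letters $Q$. By (11) and $L^1$ contraction, the result is within $j8^{-i}$ of $g_{i+l}^j$. Its dissimilarity is therefore at least $\varphi(t)+d_{i+l}-C_fJ_i8^{-i}$. For the one-letter word $P$, we have $l=0$. Summing the first $J_i$ stage costs of any trajectory from $Pg_i^0$ gives

$$
V_\star[Pg_i^0]\ge\frac{\varphi(t)}{1-\gamma}+d_i-\frac{\varphi(t)\gamma^{J_i}+C_fJ_i8^{-i}}{1-\gamma}.\tag{13}
$$

The last fraction is $o(4^{-i})$, so it is smaller than $2d_i/3$ for all $i\ge i_0$, for some $i_0$. By (12) and (13), $Q$ is the only optimal action at each such $g_i^0$.

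The unique optimal trajectory from $g_{i_0}^0$ is therefore $(g_{i_0+k}^0)_{k\ge0}$. It satisfies $|g_{i_0}^0-1|\le2t\le\varepsilon$ and

$$
\|g_{i_0+k}^0-1\|_1\ge2p(1-p)t>0\qquad\text{for all }k.\qquad\square
$$

### A.6 Proof of Theorem 2

**(a)** Lemma 1 gives $\mathbb D$-stability and a bound $D(\rho_k)\le R$ along each optimal trajectory. Then $D(\rho_k)\le\Delta_m(\rho_k)+U_m(R)$. Let $k\to\infty$, using Lemma 1, and then $m\to\infty$.

**(b)** Take $\kappa$ to be the identity. For some $R$, we have $U_m(R)\downarrow3c>0$. Choose $\xi_n$ with $D(\xi_n)\le R$ and $D(P^{2n}\xi_n)\ge3c-1/n$. Then $\mu_n:=P^n\xi_n$ satisfies $D(\mu_n)\to3c$ and $\Delta_n(\mu_n)\to0$.

On the segment from $\rho_\star$ to $\mu_n$, the function $D$ is continuous and $\Delta_n\le\Delta_n(\mu_n)$. Both facts are immediate for homogeneous $D$. For KL, continuity follows by dominated convergence. In the notation of A.3, the KL loss equals $\mathbb E[G\log(G/\widehat G)]$. This is convex in the density, because $x\log(x/y)$ is jointly convex, and it vanishes at $\rho_\star$. The bound on $\Delta_n$ follows.

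Fix $i\ge0$. For large $n$, the segment contains a point $\nu_i$ with $D(\nu_i)=c(1+4^{-i})$. Taking $n$ large enough gives

$$
H[P\nu_i]\ge\frac{1-\gamma^n}{1-\gamma}\big(D(\nu_i)-\Delta_n(\mu_n)\big)>\frac{D(\nu_{i+1})}{1-\gamma}\ge H[\nu_{i+1}].\tag{14}
$$

Add actions $i=1,2,\ldots$ with

$$
\mathcal T_i\rho=\nu_i,\qquad\mathcal L[\rho,i]=D(\rho)+i\,\mathbf 1\{\rho\ne\nu_{i-1}\}.
$$

For fixed $\rho$, the penalty tends to infinity with $i$. Hence the Bellman infimum is attained and optimal policies exist.

Holding forever from $\nu_i$ is not optimal: by (14), it is cheaper to play action $i+1$ and then hold. Every optimal trajectory from $\nu_0$ therefore returns infinitely often to the set $\{\nu_i:i\ge1\}$, on which $D>c$. $\square$

### A.7 Proofs of Theorems 3 and 4

**Theorem 3(a).** Along any trajectory of finite cost, $W_k\le B_\gamma D(\rho_k)+e_k$ and $\gamma W_{k+1}\le W_k-D(\rho_k)$. Hence

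$$
W_{k+1}\le\lambda_\gamma W_k+\frac{e_k}{\gamma B_\gamma}.\tag{15}
$$

For optimal trajectories, this gives $D(\rho_k)\le W_k\le\lambda_\gamma^kB_\gamma D(\rho_0)$. Under the contraction hypothesis, summing $H$ in blocks of length $m$ gives

$$
B_\gamma\le\frac{1+\gamma+\dots+\gamma^{m-1}}{1-\eta\gamma^m},
$$

which rearranges to (3).

**Theorem 3(b).** Add the kernel $Q\rho=\rho_\star+\lambda^{1/r}(\rho-\rho_\star)$. It commutes with $P$ and multiplies $D$ by $\lambda$, so $V_\star[Q\rho]=\lambda V_\star[\rho]$. Since $\gamma\lambda<1$, applying $Q$ forever gives $V_\star\le D/(1-\gamma\lambda)$.

Suppose that $V_\star[P\rho]\le\lambda V_\star[\rho]$ for all $\rho\in\mathcal P$. Then $P$ maps $\mathcal P$ into itself and $V_\star[\rho]=D(\rho)+\gamma V_\star[P\rho]$ there. Iterating gives $H\le V_\star$. Hence $B_\gamma\le1/(1-\gamma\lambda)$, which contradicts $\lambda<\lambda_\gamma$.

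Thus $V_\star[P\rho_0]>\lambda V_\star[\rho_0]$ for some $\rho_0\in\mathcal P$, and necessarily $\rho_0\ne\rho_\star$. Replacing $\rho_0$ by $Q^k\rho_0$ multiplies both sides by $\lambda^k$. Therefore $Q$ is the only optimal action at every step.

**Theorem 4.** Lemma 1 applies to the trajectory in part (a). The arguments in A.4 and A.6(a) use optimality only through the conclusions of that lemma, so they prove the convergence claims. For part (b), we have $\lambda_\gamma<1$. Iterate (15), and use $D(\rho_k)\le W_k$ and $\gamma B_\gamma(1-\lambda_\gamma)=1-(1-\gamma)B_\gamma$. $\square$

## Appendix B. Technical Comparison with Related Approaches

**Discounted optimal control.** Using the discounted value as a Lyapunov function, as in the first line of (5), is standard (Postoyan et al., 2017; Gaitsgory et al., 2018). For an exact model and an infinite horizon, Moldenhauer et al. (2026) require $(1-\gamma)B<1$, where $B$ bounds the ratio of the undiscounted value to the state cost. Data processing gives only the borderline bound $V_\star\le\ell/(1-\gamma)$, which leaves no decrease margin. Theorem 1 determines when convergence holds in this borderline case.

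**Control of distributions.** Shen et al. (2026, Theorem 1) and Kordabad and Gros (2022, Theorem 2) obtain stability from a functional $F$ and functions $\kappa_1,\kappa_2\in\mathcal K$ with

$$
0\le F\le\kappa_2(D),\qquad F[\rho_{k+1}]-F[\rho_k]\le-\kappa_1(D(\rho_k)).\tag{16}
$$

Proposition 1 below shows that Theorem 1 cannot be derived from such a certificate. Fleig and Grüne (2018) use comparison with a constant equilibrium control to study predictive control of Gaussian distributions. KL control (e.g., Bušić and Meyn, 2018) is a different problem, in which the divergence penalizes changes of the transition law.

**Mixing and entropy.** Deducing convergence from vanishing entropy increments goes back to Rényi (1961); see also Barron (2000). Those arguments follow an orbit of one kernel, whereas Lemma 2 treats arbitrary sequences. Step 1 of A.5 is a version of the dichotomy of Rosenblatt (1972), by which a chain that is not strongly mixing has nearly deterministic events (see Bradley, 2005, Theorem 3.4). Steps 2–4 turn these events into an action that the optimal policy prefers forever.

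## Appendix C. A Computable Example

Let $\mathcal S=\{0,1,2,\ldots\}$ and $\rho_\star(n)=2^{-n-1}$, and let $\mathcal L=D$ be KL. The holding action moves $n\ge1$ to $n-1$ and redraws the state from $\rho_\star$ at $0$. This is the time reversal of the winning-streak chain (cf. Levin and Peres, 2017). A second action resets every state to $0$.

**Proposition 1.** *In this DMDP, the following statements hold.*

**(i)** *For every $\gamma\in(0,1)$, every optimal policy is $\mathbb D$-asymptotically stable.*

**(ii)** *None of these policies admits a certificate (16) on any set $\{D\le c\}$ with $c>0$.*

**(iii)** *For $\gamma=1$, the value is finite on $\mathcal P$, but no optimal policy is $\mathbb D$-stable.*

*Proof.* The target is invariant, since $\rho_\star(n+1)+\rho_\star(0)\rho_\star(n)=\rho_\star(n)$. We have $P^m\delta_n=\rho_\star$ for $m>n$, so $\alpha(m)\le2^{-m}$. Theorem 1 proves (i).

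Let $\mu_{n,x}=(1-x)\rho_\star+x\delta_n$. Then $P^k\mu_{n,x}=\mu_{n-k,x}$ for $k\le n$. With the binary entropy $h$,

$$
x(n+1)\log2-h(x)\le D(\mu_{n,x})\le x(n+1)\log2 .\tag{17}
$$

The upper bound is convexity. The lower bound holds because the density is at least $1-x$ everywhere and at least $x2^{n+1}$ at $n$.

For (ii), we may assume $c<(1-\gamma)\log2$. Start from $\mu_{n,x}$ with $x=c/((n+1)\log2)$. By Theorem 1(a), the optimal trajectory satisfies $D(\rho_k)<\log2=D(\delta_0)$. It therefore never resets, and it remains in $\{D\le c\}$. By (17), $D(\rho_k)\to c$ as $n\to\infty$ for each fixed $k$. Summing (16) over $N$ steps and letting $n\to\infty$ would give $N\kappa_1(c)\le\kappa_2(c)$ for every $N$, which is impossible.

For (iii), resetting once and then holding gives $V_\star\le D+\log2$. Take $x=n^{-3/2}$. By (17), $D(\mu_{n,x})\to0$, whereas

$$
H[\mu_{n,x}]\ge\tfrac12x(n+1)(n+2)\log2-(n+1)h(x)\longrightarrow\infty .
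$$

For large $n$, every optimal trajectory from $\mu_{n,x}$ must therefore reset, and it then has dissimilarity $\log2$. $\square$
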